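# Accuracy at Random Points of Polynomial Least Squares with a Linear Sampling Rule in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study unweighted least squares on a downward closed polynomial space of dimension $n$ in $d$ variables, from $m\ge cn$ noise-free random evaluations, for any fixed $c>1$. The coordinates are independent, with bounded densities on an interval. We prove that, with any prescribed confidence, the error at a random test point is at most $Ce^{C\sigma}$ times the best $L^2$ error. Here $\sigma$ is the root mean square Euclidean length of the multi-indices, and $C$ depends neither on $d$ nor on the space. For total degree $w$ one has $\sigma^2\le w+2w^2/d$, so the loss in the exponent of geometric convergence is $O(d^{-1/2})$. When $w\ge d$, $m/n$ is bounded and the densities are also bounded below, the order $w/\sqrt d$ in the logarithm of the error factor is sharp. In that regime, for each small $\delta>0$, the probability of an amplification $e^{\delta w}$ is $\exp(-d^{1+o(1)})$ as $d\to\infty$. Yet the expected logarithm of the stability constant is at least a dimension-independent multiple of $w$ once $w/d$ is large. For the cross-validation error, this answers a question of Migliorati, Nobile, von Schwerin and Tempone.

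**Keywords** Discrete least squares · Multivariate polynomial approximation · Noise-free data · Runge phenomenon · Concentration of measure

**Mathematics Subject Classification** 41A10 · 41A25 · 41A63 · 60E15 · 65D15

## 1 Introduction

A common way to build a surrogate for a function $\phi$ of $d$ random parameters is to evaluate it at $m$ independent draws and to fit a polynomial by least squares. Evaluations are expensive, so $m$ is often a small multiple of the dimension $n$ of the polynomial space. We call this the linear rule.

Migliorati, Nobile, von Schwerin and Tempone [13] proved that, in one variable and for a quasi-uniform density, about $n^2$ samples give a nearly optimal approximation. They also measured the error at 100 random cross-validation points. In one variable the linear rule led to divergence. In several variables it often converged at the optimal rate down to machine precision, although the condition number still grew exponentially with the degree. In [13, Sect. 6] they ask whether the linear rule is really stable and optimal in high dimension, or whether its divergence merely sets in below the observable tolerances.

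Later sufficient conditions do not reach this regime. The estimates of [5, 7] require $m/\log m$ to exceed a multiple of $k_\infty=\sup_v\|v\|_\infty^2/\|v\|_{L^2_\rho}^2$. For the uniform density and total degree $w$ one has $k_\infty\ge\binom{w+2d}{2d}\ge n(1+w/(2d))^d$. Linear or log-linear budgets are possible if one changes the sampling distribution and introduces weights [6, 8]. Univariate obstructions to stability are studied in [2]. Adcock and Brugiapaglia [1] documented that plain Monte Carlo sampling improves as $d$ grows. They proved nearly best rates on suitably chosen spaces for holomorphic functions of infinitely many variables, and left open how the effect depends on a finite $d$. For square-free monomials and $m\propto n$, limiting spectra of the Gram matrix are obtained in [17, 18] when $w=O(\sqrt d)$.

We estimate the error at a random point directly, at every degree, without passing through the condition number. Suppose that the coordinates are independent with bounded densities on an interval, and that $m\ge cn$ with $c>1$. For the total degree space our general bound reads
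$$|\phi(Y)-\Pi\phi(Y)|\le C\exp\Big(C\sqrt w+C\frac{w}{\sqrt d}\Big)\inf_{\deg v\le w}\|\phi-v\|_{L^2_\rho}. \tag{1}$$
It holds for each square-integrable $\phi$, with any prescribed probability less than one, over the sample and an independent test point $Y$. The constant depends on that probability, but not on $d$ or $w$. A best approximation error $e^{-\beta w}$ thus gives a cross-validation error at most $e^{-(\beta-C/\sqrt d-o(1))w}$, at all tolerances.

We complement (1) in the regime where $w\ge d$, $m/n$ is bounded and the densities are bounded below. The order $w/\sqrt d$ cannot be improved. Amplification at a rate independent of $d$ does occur, but with a probability that is exponentially small in $d$, up to logarithms in the exponent. So the linear rule is unstable in every dimension, and in high dimension random testing is very unlikely to reveal the full instability.

The proofs use the empirical inverse Christoffel function. Its leave-one-out identities are classical; see [10, 14]. We replace it by a minorant defined through a regularized form of the scatter estimator of Kent and Tyler [12]. A related reweighting of leverage scores appears in [9]. The new point is that the logarithm of this minorant concentrates, as a consequence of counting monomials. The lower bounds use an expected log-determinant, a finite-sample counterpart of the mean energy of pluripotential theory [3].

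Sect. 2 fixes the setting and reduces the error to one random variable. Sect. 3 proves the error bound for all downward closed sets. Sect. 4 gives two-sided tail estimates for total degree and tensor product spaces. Sect. 5 draws the consequences for the linear rule.

## 2 The Discrete Projection and Its Amplification Exponent

Let $\Gamma=[0,1]^d$ and let $\rho(y)=\prod_{j=1}^d\rho_j(y_j)$ be a product of probability densities. Any box reduces to this case by an affine change of variables. We write $\rho(E)$ for the measure of a set $E$.

**Assumption 1** For all $j$, $\rho_j\le\rho_{\max}$.

**Assumption 2** For all $j$, $\rho_j\ge\rho_{\min}>0$.

Assumption 1 is in force throughout. Assumption 2 is used only for lower bounds.

Let $\Lambda\subset\mathbb N_0^d$ be finite, nonempty and downward closed. Put $n=\#\Lambda$, $\mathbb P_\Lambda=\operatorname{span}\{y^\nu:\nu\in\Lambda\}$ and
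$$e_\Lambda(\phi)=\inf_{v\in\mathbb P_\Lambda}\|\phi-v\|_{L^2_\rho}.$$
Let $Y_1,Y_2,\dots$ be independent with density $\rho$. We fix $c>1$ and always assume $m\ge cn$. The discrete projection is
$$\Pi\phi=\operatorname*{argmin}_{v\in\mathbb P_\Lambda}\sum_{i=1}^m(\phi(Y_i)-v(Y_i))^2,$$
and $Y=Y_{m+1}$ is the test point.

For a random variable, $\|\cdot\|_p$ is its $L^p$ norm. The letter $C$ denotes positive constants that may change from line to line and depend only on $c$ and $\rho_{\max}$. In lower bounds we also assume $m\le c'n$, and $C$ may then depend on $c'$ and $\rho_{\min}$. Additional dependence on a confidence parameter $\alpha$ is written $C_\alpha$.

### 2.1 Degree Parameters of an Index Set

Let $\nu$ be uniformly distributed on $\Lambda$, and set
$$\sigma_p(\Lambda)=\Big(\sum_{j=1}^d\|\nu_j\|_p^2\Big)^{1/2},\qquad \sigma(\Lambda)=\sigma_2(\Lambda)=\Big(\frac1n\sum_{\nu\in\Lambda}\sum_{j=1}^d\nu_j^2\Big)^{1/2}.$$
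For an integer $w\ge1$, the total degree and tensor product sets are
$$\mathrm{TD}(w,d)=\{\nu:\textstyle\sum_j\nu_j\le w\},\qquad \mathrm{TP}(w,d)=\{\nu:\max_j\nu_j\le w\}.$$
Their mean degree per variable, $\theta=\mathbb E\nu_1$, equals $w/(d+1)$ and $w/2$, respectively. We call $\Lambda$ *standard* if it is $\mathrm{TD}(w,d)$ with $w\ge d$, or $\mathrm{TP}(w,d)$.

**Lemma 1** *For all $w,d\ge1$, $\sigma(\mathrm{TD}(w,d))^2\le w+2w^2/d$. If $\Lambda$ is standard, then*
$$\theta\ge\tfrac12,\qquad w\le2d\theta,\qquad n\ge2^d,\qquad \|\nu_j\|_p\le4p\theta\quad(p\ge1), \tag{2}$$
*and, for every integer $1\le\ell\le d$,*
$$\Pr\Big(\max_{\#J=\ell}\sum_{j\in J}\nu_j>8\theta\ell\log(2ed)\Big)\le e^{-\ell}. \tag{3}$$

*Proof* For TP everything follows from $\nu_j\le w=2\theta$ and $n=(w+1)^d$. For TD the first three bounds in (2) are immediate. Put $r=w/(w+d)$. For a multi-index $\nu'$ of total degree $k\le w$,
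$$\Pr(\nu\ge\nu')=\binom{w-k+d}{d}\Big/\binom{w+d}{d}\le r^k, \tag{4}$$
and the probability vanishes for $k>w$. Hence $\mathbb E\nu_j^2\le\sum_{k\ge1}(2k-1)r^k=w/d+2w^2/d^2$.

If $w\ge d$, then $r\le e^{-d/(w+d)}\le e^{-1/(4\theta)}$. Thus $\nu_j$ is stochastically smaller than an exponential variable of mean $4\theta$, which completes (2).

For $z>1$, write $z^{\nu_j}=1+\sum_{k\ge1}(z^k-z^{k-1})\mathbf 1_{\{\nu_j\ge k\}}$. Multiplying over $j\in J$ and using (4) with $z=r^{-1/2}$ gives
$$\mathbb E\prod_{j\in J}z^{\nu_j}\le\Big(\frac{1-r}{1-rz}\Big)^\ell\le2^\ell .$$
By Markov's inequality, each $J$ contributes at most $2^\ell(2ed)^{-\ell}$ to (3). There are at most $d^\ell$ sets $J$. □

In particular, $\theta\sqrt d\le\sigma(\Lambda)\le8\theta\sqrt d$ for standard sets.

### 2.2 Reduction of the Error to One Random Variable

Let $\psi(y)=(y^\nu)_{\nu\in\Lambda}$, $\psi_i=\psi(Y_i)$ and $A_k=\sum_{i\le k}\psi_i\psi_i^T$. For $k\ge n$, $\det A_k$ is a nonzero polynomial in the sample. So $A_k$ is almost surely invertible and $\log\det A_k$ is integrable. Define
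$$q_k(y)=\psi(y)^TA_k^{-1}\psi(y),\qquad L=\log\big(1+q_m(Y)\big).$$
The function $q_k$ is nonincreasing in $k$. With $a_i(y)=\psi(y)^TA_m^{-1}\psi_i$ we have
$$\Pi\phi(y)=\sum_{i=1}^ma_i(y)\phi(Y_i),\qquad\sum_{i=1}^ma_i(y)^2=q_m(y). \tag{5}$$
We call $L$ the *amplification exponent*. It controls the error from both sides.

**Proposition 1** (i) *For every $\phi\in L^2_\rho$,*
$$\mathbb E\big[e^{-2L}(\phi-\Pi\phi)(Y)^2\big]\le e_\Lambda(\phi)^2 .$$

(ii) *For every $x\ge0$ there is $\phi\in C^\infty(\Gamma)$ with $|\phi|\le1$ and*
$$\Pr\big(|(\phi-\Pi\phi)(Y)|\ge\tfrac12e^{x/2}\big)\ge\tfrac18\Pr(L\ge x).$$

*Proof* (i) By the Sherman–Morrison formula, $e^{-L}(\phi-\Pi\phi)(Y)$ is the residual at $Y_{m+1}$ of the least-squares fit to $m+1$ points. The $m+1$ residuals of that fit are exchangeable. The sum of their squares is at most $\sum_{i\le m+1}(\phi-v)(Y_i)^2$ for every fixed $v\in\mathbb P_\Lambda$. Take expectations.

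(ii) Divide $\Gamma$ into cubes $Q$ of side $1/N$, with $N\ge3$. Choose smooth functions $0\le\chi_Q\le1$ supported in $Q$ and equal to 1 at distance at least $N^{-2}$ from $\partial Q$. Their derivatives of order $k$ can be taken to be $O_{k,d}(N^{2k})$. Set
$$\phi=\sum_Q\varepsilon_Q\chi_Q \tag{6}$$
with independent random signs.

Except with probability at most $3d\rho_{\max}(m+1)^2/N$, the points $Y_1,\dots,Y_{m+1}$ lie in distinct cubes, in the regions where $\chi_Q=1$. By (5), the error at $Y$ is then a Rademacher sum of variance $e^L$. By the Paley–Zygmund inequality its modulus is at least $e^{L/2}/2$ with conditional probability at least $3/16$. Take $N$ large, and fix signs that do at least as well as the average. □

## 3 Error Analysis for Arbitrary Downward Closed Sets

The following theorem is our main upper bound. We prove it in Sect. 3.4.

**Theorem 1** *Let Assumption 1 hold, and let $c>1$ and $\alpha\in(0,1)$. There is $C_\alpha$, depending only on $c$, $\rho_{\max}$ and $\alpha$, such that for every $d$, every downward closed $\Lambda$, every $m\ge cn$ and every $\phi\in L^2_\rho$,*
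$$\Pr\Big(|\phi(Y)-\Pi\phi(Y)|\le C_\alpha e^{C_\alpha\sigma(\Lambda)}e_\Lambda(\phi)\Big)\ge1-\alpha. \tag{7}$$

Exchangeability alone gives $\mathbb E[1-e^{-L}]=n/(m+1)$. This leaves room for an event of probability about $n/m$ on which $L$ is arbitrarily large. The theorem controls that event without increasing $m/n$.

### 3.1 Two Consequences of Exchangeability

We split the sample. Put $k=\lfloor(m+n)/2\rfloor$, $A=A_k$ and $\tau=(c-1)/(4(c+1))$.

**Lemma 2** *With probability at least $1-C/n$,*
$$\rho\big(\{1+q_k\le1/\tau\}\big)\ge\tau. \tag{8}$$

*Proof* For $N>n$ and $i\le N$, let $z_i=(1+\psi_i^T(A_N-\psi_i\psi_i^T)^{-1}\psi_i)^{-1}$. The Sherman–Morrison formula gives $z_i=1-\psi_i^TA_N^{-1}\psi_i$. So the $z_i$ are exchangeable with constant sum $N-n$. In particular they have mean $1-n/N$ and nonpositive covariances.

Let $U=\int(1+q_k)^{-1}d\rho$. Taking $N=k+1$ gives $\mathbb EU=1-n/(k+1)\ge4\tau$. For $N=k+2$ and $i\in\{k+1,k+2\}$ we have $(1+q_k(Y_i))^{-1}\le z_i$. Hence
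$$\mathbb EU^2\le\mathbb E z_{k+1}z_{k+2}\le(1-n/(k+2))^2 .$$
It follows that $\operatorname{Var}U\le2n/((k+1)(k+2))\le2/n$. By Chebyshev's inequality, $U\ge2\tau$ with probability at least $1-C/n$. This implies (8), because the integrand is at most 1. □

The next lemma allows us to replace $A^{-1}$ by a smaller matrix. The remaining samples compensate for a small defect in the trace.

**Lemma 3** *Fix $Y_1,\dots,Y_k$ with $A$ invertible, and let $\alpha\in(0,1]$ and $\Delta\ge0$. Suppose that a symmetric matrix $X$ satisfies*
$$0\preceq X\preceq A^{-1},\qquad\operatorname{tr}(AX)\ge(1-\alpha)n, \tag{9}$$
*and that $\rho(\{\log(1+\psi^TX\psi)>\Delta\})\le\alpha$. Then the conditional probability of $L>\Delta+\log(2/\alpha)$ is at most $C\alpha$.*

*Proof* For every $B\succeq0$,
$$\operatorname{tr}\big(B(A+B)^{-1}\big)\le\operatorname{tr}(BX)+n-\operatorname{tr}(AX). \tag{10}$$
Indeed, by congruence we may assume $A=I$. The matrix $R=B(I+B)^{-1}$ satisfies $R\preceq B$ and $R\preceq I$. Now write $\operatorname{tr}R=\operatorname{tr}(RX)+\operatorname{tr}(R(I-X))$.

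Let $\mathcal I=\{k+1,\dots,m+1\}$, so that $\#\mathcal I\ge(c-1)n/2$. Call $i\in\mathcal I$ good if $\log(1+\psi_i^TX\psi_i)\le\Delta$. Put
$$\varepsilon=\alpha e^{-\Delta}\le1,\qquad B=\varepsilon\sum_{i\text{ good}}\psi_i\psi_i^T,\qquad u_i=\psi_i^T(A_{m+1}-\psi_i\psi_i^T)^{-1}\psi_i .$$
For good $i$ we have $A+B-\varepsilon\psi_i\psi_i^T\preceq A_{m+1}-\psi_i\psi_i^T$. Therefore
$$\varepsilon\psi_i^T(A+B)^{-1}\psi_i\ge\frac{\varepsilon u_i}{1+\varepsilon u_i}.$$
Summing and using (10), we find that at most $2\alpha(\#\mathcal I+n)$ good indices have $u_i\ge1/\varepsilon$.

The points indexed by $\mathcal I$ are exchangeable, and $u_{m+1}=q_m(Y)$. So the conditional probability of $q_m(Y)\ge1/\varepsilon$ is at most $3\alpha+2\alpha n/\#\mathcal I\le C\alpha$. Outside this event, $L\le\log(2/\varepsilon)$. □

### 3.2 Logarithms of Univariate Polynomials

**Lemma 4** *Let $T$ have a density bounded by $\rho_{\max}$ on $[0,1]$. For $\zeta\in\mathbb C$, $h>0$, $p\ge1$ and every nonzero polynomial $P$,*
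$$\mathbb E\log\Big(1+\frac h{|T-\zeta|}\Big)\le C\sqrt h,\qquad\Big\|\log\frac{\max_{[0,1]}|P|}{|P(T)|}\Big\|_p\le Cp\deg P .$$

*Proof* We have $\mathbb E|T-\zeta|^{-1/2}\le3\rho_{\max}$. Since $\log(1+x)\le\sqrt x$, the first bound follows. The same estimate gives $\mathbb Ee^{W_\zeta/2}\le C$ for $W_\zeta=\log(1+1/|T-\zeta|)$, and hence $\|W_\zeta\|_p\le Cp$. After factoring $P$, the logarithm in the second bound is at most the sum of $W_\zeta$ over its roots. □

This gives a rough bound, which we need only for small $n$ and for very rare events.

**Lemma 5** *Let $w_j=\max_{\nu\in\Lambda}\nu_j$. For $p\ge\max(1,\log n)$, we have $\|L\|_p\le Cp\,(1+\sum_jw_j)$.*

*Proof* Let $g_1,\dots,g_n$ be the Lagrange basis of $\mathbb P_\Lambda$ for $Y_1,\dots,Y_n$. Since $q_m\le q_n=\sum_ig_i^2$,
$$L\le\log(n+1)+2\max_i\big|\log|g_i(Y)|\big| .$$
By Cramer's rule, $g_i(Y)=v_i(Y)/v_i(Y_i)$, where $v_i\in\mathbb P_\Lambda$ is almost surely nonzero and depends only on the other $n-1$ nodes.

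Pass from $Y_i$ to $Y$ one coordinate at a time. Conditionally on the other coordinates, Lemma 4 bounds the $L^p$ norm of the $j$th increment of $\log|v_i|$ by $Cpw_j$. The maximum over $i$ costs a factor $n^{1/p}\le e$. □

### 3.3 A Minorant with Concentrated Logarithm

Let $Z$ have density $\rho$ and let $F$ be a bounded measurable function on $\Gamma$. Denote by $y^{j,x}$ the point $y$ with its $j$th coordinate replaced by $x$, and put
$$V(y)=\sum_{j=1}^d\int_0^1\big(F(y)-F(y^{j,x})\big)_+^2\rho_j(x)\,dx .$$
The Efron–Stein inequality and its extension [4, Proposition 1 and Theorem 2] state that, for $p\ge2$,
$$\operatorname{Var}F(Z)\le\mathbb EV(Z),\qquad\big\|(F(Z)-\mathbb EF(Z))_+\big\|_p^2\le3p\,\|V(Z)\|_{p/2}. \tag{11}$$

**Proposition 2** *For every positive definite $n\times n$ matrix $A$ and every $\alpha\in(0,1]$, there is a matrix $X$ satisfying (9) such that $F=\log(1+\psi^TX\psi)$ obeys*
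$$\|V(Z)\|_{p/2}\le C\alpha^{-2/p}\sigma_p(\Lambda)^2\qquad\text{for all }p\ge2. \tag{12}$$

*Proof* Over positive definite $X$, minimize
$$\operatorname{tr}(AX)-\log\det X+\alpha n\int\log(1+\psi^TX\psi)\,d\rho .$$
The last term is nonnegative. The sum of the first two tends to infinity at the boundary of the cone and at infinity. So a minimizer exists. With $K=\psi^TX\psi$, stationarity gives
$$X^{-1}=A+\alpha n\int\frac{\psi\psi^T}{1+K}\,d\rho. \tag{13}$$
Thus $X\preceq A^{-1}$. Multiplying (13) by $X$ and taking traces gives the rest of (9).

Equip $\mathbb P_\Lambda$ with the Hilbert norm $\|a^T\psi\|_*^2=a^TX^{-1}a$. Then $K$ is the sum of the squares of any orthonormal basis, and (13) implies
$$\int\frac{v^2}{1+K}\,d\rho\le\frac{\|v\|_*^2}{\alpha n},\qquad v\in\mathbb P_\Lambda. \tag{14}$$

For an integer $N\ge0$, consider the subspace spanned by the monomials with $\nu_j\le N$. Its codimension is $n\Pr(\nu_j>N)$. Let $K_{j,N}$ be the sum of the squares of an orthonormal basis of this subspace, and set
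$$D_{j,N}=\frac{K-K_{j,N}}{1+K}.$$
Applying (14) to an orthonormal basis of the orthogonal complement gives
$$\int D_{j,N}\,d\rho\le\alpha^{-1}\Pr(\nu_j>N). \tag{15}$$

For fixed $y$ and $j$, the numbers $D_{j,N}(y)$ lie in $[0,1]$, are nonincreasing in $N$, and eventually vanish. They are therefore the tail probabilities of a distribution on $\mathbb N_0$. Its second moment is
$$G_j(y)=\sum_{N\ge0}(2N+1)D_{j,N}(y).$$
Jensen's inequality for this distribution, followed by (15), yields
$$\int G_j^{p/2}d\rho\le\sum_{N\ge0}\big((N+1)^p-N^p\big)\int D_{j,N}\,d\rho\le\alpha^{-1}\mathbb E\nu_j^p. \tag{16}$$

We claim that $V\le C\sum_jG_j$ pointwise. Fix $y$ and $j$, and let $N\ge0$ be the least integer with $D:=D_{j,N}(y)\le1/2$. Then $G_j(y)\ge N^2/2+D$. The univariate polynomial $P(x)=1+K_{j,N}(y^{j,x})$ has degree at most $2N$, and
$$F(y)=\log P(y_j)-\log(1-D)\le\log P(y_j)+2D,\qquad F(y^{j,x})\ge\log P(x).$$
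By Lemma 4, the $j$th term of $V(y)$ is at most $C(N^2+D^2)\le CG_j(y)$. This proves the claim. The triangle inequality in $L^{p/2}$ and (16) now give (12). □

### 3.4 Proof of Theorem 1

We first record a quantitative bound that is also needed in Sect. 4.

**Proposition 3** *For $p\ge2$ and $1/n\le\alpha\le1$,*
$$\Pr\Big(L>C\big(\log(2/\alpha)+\sqrt p\,\alpha^{-2/p}\sigma_p(\Lambda)\big)\Big)\le C\alpha .$$

*Proof* By Lemma 2, at a cost $C/n\le C\alpha$ in probability, we may fix $Y_1,\dots,Y_k$ satisfying (8). Take $X$ and $F$ from Proposition 2. Since $F\le\log(1+q_k)$, we have $F\le\log(1/\tau)$ on a set of measure at least $\tau$. Chebyshev's inequality, (11) and (12) give
$$\mathbb EF(Z)\le\log(1/\tau)+\big(\operatorname{Var}F(Z)/\tau\big)^{1/2}\le C+C\alpha^{-1/p}\sigma_p(\Lambda).$$
By Markov's inequality and the same two estimates,
$$F\le\mathbb EF(Z)+C\sqrt p\,\alpha^{-2/p}\sigma_p(\Lambda)$$
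outside a set of measure at most $\alpha$. Apply Lemma 3. □

*Proof of Theorem 1* Use Proposition 3 with $p=2$ and with $\alpha$ replaced by $\alpha'=\alpha/(2C)$, where $C\ge1$ is its constant. If $n\ge1/\alpha'$, we obtain
$$\Pr\big(L>C_\alpha(1+\sigma(\Lambda))\big)\le\alpha/2. \tag{17}$$
If $n<1/\alpha'$, downward closedness gives $\sum_jw_j\le n-1<1/\alpha'$. Then (17) follows from Lemma 5 and Markov's inequality.

By Proposition 1(i), $|(\phi-\Pi\phi)(Y)|\le\sqrt{2/\alpha}\,e^Le_\Lambda(\phi)$ with probability at least $1-\alpha/2$. Combining the two estimates proves (7). □

## 4 Two-Sided Estimates for Total Degree and Tensor Product Spaces

For standard sets the scale of $L$ is $\theta\sqrt d$. This is of order $w/\sqrt d$ for TD and $w\sqrt d$ for TP. The tails are Gaussian up to a logarithmic factor.

**Theorem 2** *Let Assumption 1 hold, let $\Lambda$ be standard, and let $m\ge cn$. For $1\le t\le\sqrt d$,*
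$$\Pr\big(L>Ct\theta\sqrt d\big)\le C\,2^{-t^{2/3}}, \tag{18}$$
$$\Pr\big(L>Ct\theta\sqrt d\,\log^2(2d)\big)\le C\,2^{-t^2}. \tag{19}$$
*If also Assumption 2 holds and $m\le c'n$, then*
$$\Pr\big(L\ge t\theta\sqrt d/C\big)\ge e^{-Ct^2}. \tag{20}$$

The proof is completed in Sect. 4.3. Throughout this section $\Lambda$ is standard.

### 4.1 The Gaussian Upper Tail

*Proof of (19)* Put $\alpha=2^{-t^2}\ge1/n$. As before, we fix $Y_1,\dots,Y_k$ satisfying (8). Let $\ell=\min(d,\lceil C_1t\sqrt d\rceil)$, where $C_1\ge1$ is so large that $(2/\tau)e^{-C_1^2t^2}\le\alpha$ for all $t\ge1$. Note that $\ell\ge t^2$. Set $N=8\theta\ell\log(2ed)$ and
$$\Lambda'=\Big\{\nu\in\Lambda:\ \sum_{j\in J}\nu_j\le N\text{ whenever }\#J\le\ell\Big\}.$$
By (3), $\#\Lambda'\ge(1-\alpha)n$. Let $X$ be the inverse of the principal submatrix of $A$ indexed by $\Lambda'$, padded with zeros. Then $A^{1/2}XA^{1/2}$ is an orthogonal projection of rank $\#\Lambda'$, so (9) holds.

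Consider the vector polynomial $P=(1,X^{1/2}\psi)$, whose exponents lie in $\Lambda'$. With $h=(2d)^{-4}$, define on $\mathbb C^d$
$$f_0=\log|P|,\qquad f_j(y)=\max_{z\in\mathbb C,\ |z|\le h}f_{j-1}(y+z\mathbf e_j),\quad j=1,\dots,d .$$
Here $|P|$ is the Hermitian norm and $\mathbf e_j$ is the $j$th coordinate vector. On $\Gamma$ we have $2f_0=\log(1+\psi^TX\psi)$.

As a function of $y_j\in\mathbb C$ alone, $f_{j-1}$ is continuous, subharmonic and at most $w\log^+|y_j|+O(1)$. Its Riesz measure $\varpi$ therefore has mass at most $w$. Its increment from $y_j$ to $y_j+z$ equals $\int\log|1+z/(y_j-\zeta)|\,d\varpi(\zeta)$; see [11, Chaps. 3–4]. Consequently
$$0\le f_j(y)-f_{j-1}(y)\le\int\log\Big(1+\frac h{|y_j-\zeta|}\Big)d\varpi(\zeta).$$
The measure $\varpi$ does not depend on $y_j$. Integrating with Lemma 4 and summing over $j$ gives
$$\int(f_d-f_0)\,d\rho\le Cdw\sqrt h\le C\theta .$$
By (8) and Markov's inequality, the set $E=\{y\in\Gamma:f_d(y)\le C_2\theta\}$ has measure at least $\tau/2$ for a suitable constant $C_2$.

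For a product probability measure, the points at Hamming distance at least $\ell$ from $E$ have measure at most $e^{-\ell^2/d}/\rho(E)$ [16, Proposition 2.1.1]. So, outside a set of measure at most $\alpha$, every $y\in\Gamma$ differs from some $y'\in E$ in at most $\ell$ coordinates. When $\ell=d$ this holds trivially.

For such a pair, $z\mapsto P(y'+z(y-y'))$ has degree at most $N$, and its norm is at most $e^{C_2\theta}$ on $|z|\le h$. The maximum principle outside this disc gives $|P(y)|\le h^{-N}e^{C_2\theta}$. Hence $2f_0(y)\le Ct\theta\sqrt d\log^2(2d)$. Since $\log(2/\alpha)\le Ct\theta\sqrt d$, Lemma 3 proves (19). □

### 4.2 The Expected Log-Determinant

For the rest of Sect. 4, Assumption 2 holds and $m\le c'n$. For a bounded probability density $\mu$ on $\Gamma$, let $\mathcal D(\mu)$ be the expectation of $\log\det A_{m+1}$ when the points are drawn from $\mu$.

**Lemma 6** *The functional $\mathcal D$ is concave. With $R=\mu(Y)/\rho(Y)$,*
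$$\mathcal D(\mu)-\mathcal D(\rho)\le(m+1)\,\mathbb E[LR]. \tag{21}$$

*Proof* Let $\eta$ be the difference of two densities. Along the segment joining them, $\mathcal D$ is a polynomial in the parameter. Its second derivative is
$$(m+1)m\,\mathbb E\iint\log\det\big(A_{m-1}+\psi(y)\psi(y)^T+\psi(y')\psi(y')^T\big)\,\eta(y)\eta(y')\,dy\,dy',$$
where $A_{m-1}$ is sampled from the current density. This matrix is almost surely invertible, because $m>n$. The determinant equals
$$\det A_{m-1}\,(1+q_{m-1}(y))(1+q_{m-1}(y'))\big(1-\kappa(y,y')^2\big),$$
where
$$\kappa(y,y')=\frac{\psi(y)^TA_{m-1}^{-1}\psi(y')}{\sqrt{(1+q_{m-1}(y))(1+q_{m-1}(y'))}} .$$
Since $\int\eta=0$, only $\log(1-\kappa^2)=-\sum_{l\ge1}\kappa^{2l}/l$ contributes. The kernel $\kappa$ is positive semidefinite and $\max|\kappa|<1$ on $\Gamma^2$. Its powers are positive semidefinite by the Schur product theorem. So the second derivative is nonpositive.

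The first derivative at $\rho$ in the direction $\mu-\rho$ is $(m+1)(\mathbb E[LR]-\mathbb EL)$. Concavity and $L\ge0$ give (21). □

Next we show that a bounded marginal can always be improved by a definite amount.

**Lemma 7** *There is $s>0$, depending only on $c'$ and $\rho_{\max}$, with the following property. Let $\mu$ be a bounded product density on $\Gamma$ whose $j$th marginal is $\rho_j$. Then this marginal can be replaced by a density $\tilde\rho_j\le2\rho_{\max}$ on $[0,1]$ so that $\mathcal D$ increases by at least $sn\theta$.*

*Proof* Let $s\in(0,1/4]$. Draw $m+1$ points from $\mu$ and multiply their $j$th coordinates by $1+s$. In the monomial basis this adds exactly $2n\theta\log(1+s)$ to $\log\det A_{m+1}$. Let $I$ be the set of points whose $j$th coordinate now exceeds 1. Then $\mathbb E\#I\le(m+1)\rho_{\max}s$.

Subtract a common number $x$ from the $j$th coordinates of the points in $I$, and call the resulting determinant $P(x)$. By the Cauchy–Binet formula, $P$ is a sum of squares of $n\times n$ minors. Each term of a minor assigns distinct multi-indices to distinct points. Hölder's inequality therefore gives
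$$\deg P\le2\max_{\Lambda'\subset\Lambda,\ \#\Lambda'\le\#I}\ \sum_{\nu\in\Lambda'}\nu_j\le2(\#I)^{3/4}n^{1/4}\|\nu_j\|_4 .$$
By (2) and Jensen's inequality, $\mathbb E\deg P\le Cs^{3/4}n\theta$.

Let $g$ be the Green function of the complement of $[s,1]$ with pole at infinity. Let $\omega$ be the harmonic measure of this domain at 0, a probability measure on $[s,1]$; see [15, Chap. 4]. We have
$$g(0)=\log\frac{1+\sqrt s}{1-\sqrt s}\le3\sqrt s .$$
The function $\log|P|-(\deg P)g$ is subharmonic off $[s,1]$, including at infinity. Hence
$$\int\log P(x)\,d\omega(x)\ge\log P(0)-3\sqrt s\,\deg P .$$
The integrand is uniformly bounded above, so we may take expectations under the integral. We find a deterministic $x\in[s,1]$ with
$$\mathbb E\log P(x)\ge\mathcal D(\mu)+2n\theta\log(1+s)-Cs^{5/4}n\theta\ge\mathcal D(\mu)+sn\theta,$$
provided $s$ is small enough.

For this $x$ the modified points lie in $\Gamma$ and are independent and identically distributed. Their law differs from $\mu$ only in the $j$th marginal, whose density is at most $2\rho_{\max}$. □

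### 4.3 Proof of Theorem 2

*Proof of (18)* Apply Proposition 3 with $p=2t^{2/3}$ and $\alpha=2^{-t^{2/3}}\ge1/n$. Then $\alpha^{-2/p}=2$, and (2) gives $\sqrt p\,\sigma_p(\Lambda)\le Ct\theta\sqrt d$. The term $\log(2/\alpha)$ satisfies the same bound. □

*Proof of (20)* We first show that
$$\|L\|_3\le C\theta\sqrt d. \tag{22}$$
Proposition 3 with $p=8$ and $\alpha=u^{-4}$ gives
$$\Pr(L>C_3u\theta\sqrt d)\le Cu^{-4},\qquad1\le u\le n^{1/4}.$$
With $T=C_3n^{1/4}\theta\sqrt d$, it follows that $\mathbb E[L^3\mathbf 1_{\{L\le T\}}]\le C(\theta\sqrt d)^3$. By Lemma 5 and (2), $\|L\|_4\le Cd^2\theta\log n$ and $d\le\log_2n$. Therefore
$$\mathbb E[L^3\mathbf 1_{\{L>T\}}]\le\frac{\|L\|_4^4}{T}\le C(\theta\sqrt d)^3\,\frac{d^6\log^4n}{n^{1/4}}\le C(\theta\sqrt d)^3 ,$$
which proves (22).

Let $\lambda=t/\sqrt d\le1$. Starting from $\rho$, change the marginals one after another. At step $j$, apply Lemma 7 to the current density and replace $\rho_j$ by $(1-\lambda)\rho_j+\lambda\tilde\rho_j$. By concavity, each step increases $\mathcal D$ by at least $\lambda sn\theta$. For the final density, (21) gives
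$$\mathbb E[LR]\ge\frac{d\lambda sn\theta}{m+1}\ge2x,\qquad x:=\frac{s}{4c'}\,t\theta\sqrt d. \tag{23}$$

The variable $R$ is a product of $d$ independent nonnegative factors $1+\lambda\xi_j$, with $\mathbb E\xi_j=0$ and $|\xi_j|\le2\rho_{\max}/\rho_{\min}$. Thus $\mathbb ER=1$ and $\mathbb ER^3\le(1+C\lambda^2)^d\le e^{Ct^2}$. By (23), Hölder's inequality and (22),
$$x\le\mathbb E[LR\mathbf 1_{\{L\ge x\}}]\le C\theta\sqrt d\,e^{Ct^2}\Pr(L\ge x)^{1/3}.$$
Since $t\ge1$, this proves (20). □

## 5 Consequences for the Linear Rule

### 5.1 Accuracy

Theorem 1 and Lemma 1 give the following statement.

**Corollary 1** *Let Assumption 1 hold, $\Lambda=\mathrm{TD}(w,d)$ and $m\ge cn$. Then (1) holds with probability at least $1-\alpha$, with constant $C_\alpha$. In particular, if $e_\Lambda(\phi)\le Me^{-\beta w}$, then with that probability*
$$|\phi(Y)-\Pi\phi(Y)|\le C_\alpha M\exp\Big(-\Big(\beta-\frac{C_\alpha}{\sqrt d}\Big)w+C_\alpha\sqrt w\Big).$$

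A union bound extends this to the maximum over any fixed number of test points, which is the error reported in [13]. The test function $(1+\frac1{2d}\sum_jy_j)^{-1}$ on $[-1,1]^d$ used there has $e_\Lambda(\phi)\le2^{-w}$ for every $d$. At any fixed confidence level, its cross-validation error therefore decays geometrically as $w\to\infty$, once $d$ is large enough.

*Remark 1* Suppose that $e_\Lambda(\phi)\le Me^{-\beta w}$ for all $w$, but that the data come from a function $\tilde\phi$ with $|\tilde\phi-\phi|\le\epsilon$. Apply (1) to $\tilde\phi$ with $w=\lceil\beta^{-1}\log(1/\epsilon)\rceil$. With probability at least $1-\alpha$, the error at $Y$ is at most $\epsilon^{1-C_\alpha/(\beta\sqrt d)-o(1)}$ as $\epsilon\to0$. So only a fraction $O(1/(\beta\sqrt d))$ of the correct digits of the data is lost.

Truncation turns the pointwise estimates into a bound in norm. Let $T_M$ denote clipping to $[-M,M]$.

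**Corollary 2** *Let Assumption 1 hold, $\Lambda=\mathrm{TD}(w,d)$ with $w\ge d$, $m\ge cn$ and $|\phi|\le M$. For $0<\delta\le1$,*
$$\mathbb E\|\phi-T_M\Pi\phi\|_{L^2_\rho}^2\le e^{2\delta w}e_\Lambda(\phi)^2+CM^2\exp\Big(-\frac{\delta^2d}{C\log^4(2d)}\Big).$$

*Proof* Since $\theta\sqrt d\le w/\sqrt d$, estimate (19) with $t=\delta\sqrt d/(C\log^2(2d))$ gives
$$\Pr(L>\delta w)\le C\exp\Big(-\frac{\delta^2d}{C\log^4(2d)}\Big). \tag{24}$$
If this $t$ is less than 1, (24) is trivial. On $\{L\le\delta w\}$ use Proposition 1(i), noting that clipping does not increase the error. On the complement the error is at most $2M$. □

In problems with countably many parameters, the loss in the exponent can vanish altogether. Theorem 1 applies on $[0,1]^{\mathbb N}$, since $L$ involves only the coordinates active in $\Lambda$ and the proof of Proposition 1(i) is unchanged.

**Corollary 3** *Let Assumption 1 hold on $[0,1]^{\mathbb N}$. Fix weights $0<\lambda_1\le\lambda_2\le\cdots$ tending to infinity, and let $\Lambda_w=\{\nu:\sum_j\lambda_j\nu_j\le w\}$. Then $\sigma(\Lambda_w)=o(w)$ as $w\to\infty$. So for $m\ge cn$ and fixed $\alpha$, the factor in (7) is $e^{o(w)}$.*

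*Proof* Fix $l\ge1$ and put $b=\lambda_1+\dots+\lambda_l$. By comparison of volumes, the number of $\nu\in\mathbb N_0^l$ of weight at most $x\ge0$ lies between $x^l$ and $(x+b)^l$, both divided by $l!\prod_{j\le l}\lambda_j$. Summing over the remaining coordinates gives, for $0<\delta<1$ and $\delta w\ge b$,
$$\#\Lambda_{(1-\delta)w}/\#\Lambda_w\le(1-\delta+b/w)^l .$$
Since $l$ is arbitrary, this ratio tends to 0. It bounds $\Pr(\lambda_j\nu_j\ge\delta w)$, so $\mathbb E\nu_j=o(w)$ for each $j$. As $\nu_j\le w/\lambda_j$ and $\lambda_j\to\infty$, we get $\mathbb E\max_j\nu_j=o(w)$. Finally, $\sigma(\Lambda_w)^2\le(w/\lambda_1)\,\mathbb E\max_j\nu_j$. □

### 5.2 Divergence and Instability

The stability constant of [13] is
$$S=\sup_{v\in\mathbb P_\Lambda\setminus\{0\}}\frac{\|v\|_{L^2_\rho}^2}{m^{-1}\sum_{i\le m}v(Y_i)^2}.$$

**Corollary 4** *Let Assumptions 1 and 2 hold, $\Lambda=\mathrm{TD}(w,d)$ with $w\ge d$, and $cn\le m\le c'n$.*

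(i) *There is a smooth $\phi$ with $|\phi|\le1$ whose error at $Y$ is at least $\frac12e^{w/(C\sqrt d)}$ with probability at least $1/C$. So for $\alpha<1/C$ the order $w/\sqrt d$ in (1) is sharp.*

(ii) *For every fixed $d$ and every admissible sequence $m=m_w$, there is a single $\phi\in C^\infty(\Gamma)$ with*
$$\limsup_{w\to\infty}\Pr\big(|\phi(Y)-\Pi\phi(Y)|\ge e^{w/(C\sqrt d)}\big)\ge1/C .$$

(iii) *We have $\Pr(L\ge w/C)\ge e^{-Cd}$. Moreover, $\mathbb E\log S\ge w/C$ whenever $w\ge Cd$.*

*Proof* (i) Combine (20) for $t=1$ with Proposition 1(ii).

(ii) Let $\phi_w$ be the random function (6) with $N=(m_w+1)^3$, with signs independent for different $w$. Its derivatives of each order grow polynomially in $w$. So $\phi=\sum_{w\ge d}e^{-\sqrt w}\phi_w$ is smooth for every choice of signs.

Given the points, the error at degree $w$ is a Rademacher series. Except on an event of vanishing probability, its variance is at least $e^{L-2\sqrt w}$. By (20) and the Paley–Zygmund inequality, the probability in (ii), averaged over the signs, is at least $1/C$ for large $w$. The reverse Fatou lemma provides a choice of signs.

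(iii) The first claim is (20) with $t=\sqrt d$. For the same $t$, (23) gives
$$\mathbb E\max_\Gamma\log(1+q_m)\ge w/C .$$
Also $1+q_m\le2Sk_\infty$, since $q_m\le Sk_\infty/m$ and $S,k_\infty\ge1$.

The square of the orthonormal polynomial of degree $l$ for $\rho_j$ is at most $(l+1)^2/\rho_{\min}$ [13, Remark 1]. Hence $k_\infty\le n\rho_{\min}^{-d}(1+w/d)^{2d}$, and $n\le(e(1+w/d))^d$. Thus
$$\log(2k_\infty)\le Cd\big(1+\log(1+w/d)\big),$$
which is an arbitrarily small multiple of $w$ when $w/d$ is large. □

By (24) and (iii), for each sufficiently small fixed $\delta>0$ we have $\Pr(L>\delta w)=\exp(-d^{1+o(1)})$ as $d\to\infty$, uniformly in $w\ge d$.

## 6 Conclusions

For independent coordinates with bounded densities and any oversampling ratio above one, we have bounded the least-squares error at a random point by $C_\alpha e^{C_\alpha\sigma(\Lambda)}$ times the best $L^2$ error. The bound holds with probability at least $1-\alpha$, for every downward closed set.

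For total degree spaces and quasi-uniform marginals, the two parts of the question in [13] have different answers. The linear rule is unstable in every dimension, and it diverges for some infinitely differentiable targets. At fixed confidence, however, its cross-validation error loses only $O(d^{-1/2})$ in the exponent of geometric convergence. Targets that converge faster than this threshold show no blow-up at that confidence level, whatever the tolerance. The full instability is confined to an event of probability $\exp(-d^{1+o(1)})$.

The upper bounds do not control the $L^2$ norm of the untruncated error. The constants have not been optimized, so we make no numerical prediction for the dimensions 2 and 4 tested in [13]. We have shown sharpness of the factor in (1) for $w\ge d$, but not for a single fixed analytic target. It also remains to decide whether the term $\sqrt w$ is needed when $w<d$, and whether the logarithms in (19) can be removed.
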